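# Rigidity of the Step Sizes in the Gradient-Based Iterative Algorithm for Large Square Gaussian Coupled Conjugate and Transpose Sylvester Matrix Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Giving each term of a coupled conjugate and transpose Sylvester system its own positive step size produces a gradient-based algorithm whose convergence conditions were left open by Wu, Huang, Cui and Long. This paper determines them for $s$ equations in $s$ unknown $n\times n$ matrices with independent complex Gaussian coefficients, when $s$ and the ratios of the step sizes are fixed and $n\to\infty$. If every step size is the product of a weight of its equation and a weight of its unknown, then with high probability the suitably scaled algorithm converges in polynomially many steps. For every other choice, with high probability a positive fraction of the modes is unstable, and the algorithm diverges however small the steps are. Step sizes selected after seeing the coefficients, from a compact set containing no such products, still amplify errors by more than any power of $n$. The proof combines a polynomial bound for the least singular value of these systems with the strict convexity of their limiting log-determinant.

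**Keywords:** generalized coupled conjugate and transpose Sylvester matrix equations; gradient-based iterative algorithm; step size; convergence condition; least singular value; random matrix

**MSC:** 15A24; 60B20; 65F45

## 1. Introduction

Coupled linear matrix equations arise in pole assignment, observer design and stability analysis. Their Kronecker forms are usually too large to factorize, so they are solved by iterations that multiply only matrices of the original size. For the equations
$$\sum_{j=1}^{l}A_{ij}X_jB_{ij}=M_i,\qquad i=1,\dots,s,\tag{1}$$
Ding and Chen [1] derived the gradient-based iterative (GI) algorithm from the hierarchical identification principle. It treats each term as a separate subproblem and combines the resulting corrections. The algorithm was extended to conjugated unknowns in [2], to transposed unknowns in [3], and to both in [4]. Huang and Ma [5] added relaxation factors.

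For the generalized coupled conjugate and transpose Sylvester matrix equations
$$\sum_{j=1}^{l}\left(A_{ij}X_jB_{ij}+C_{ij}\overline{X_j}D_{ij}+E_{ij}X_j^TF_{ij}+G_{ij}X_j^HH_{ij}\right)=M_i,\qquad i=1,\dots,s,\tag{2}$$
Wu, Huang, Cui and Long [6] proposed the weighted, relaxed gradient-based iterative (WRGI) algorithm, which has one weight per equation. Their derivation allows a different step size for each term. In their Remark 1 and their final section, they note the difficulty of finding convergence conditions for that version and leave it open. The question matters because it asks how far the strategy of adding relaxation parameters can be taken.

With different step sizes, the algorithm is a Landweber iteration with an unmatched adjoint. Such iterations can fail because of eigenvalues with negative real part [7]. For products of two correlated, unstructured Gaussian matrices, the spectrum was found by Akemann, Byun and Kang [8]. That model does not cover Equation (2), whose operator has order $n^4$ entries but only order $n^2$ parameters.

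Locating the eigenvalues of such a nonnormal operator calls for a bound on a least singular value. Bounds for polynomials in Gaussian matrices were obtained in degree two by Cook, Guionnet and Husson [9], and in arbitrary degree by Han [10] and by Collins et al. [11]. These works treat sums of Kronecker products in which one factor has fixed size. In Equation (2), both factors grow, and the operator is only real-linear.

This paper answers the question of [6] for square systems with complex Gaussian coefficients. Here $l=s$ is fixed, all $4s^2$ terms are present with arbitrary fixed positive scales, and all matrices have order $n\to\infty$. The main contributions are as follows:

- For fixed ratios of the step sizes, convergence is possible with probability tending to one if the step sizes have the form $\alpha_i\beta_j$, where $i$ is the equation and $j$ the unknown. Otherwise it is possible with probability tending to zero (Theorem 4 and Corollary 1). In particular, the four types of terms must share one step size.
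- Tuning the step sizes to the coefficients does not restore numerical stability. With high probability, all step sizes in a compact set that avoids the form $\alpha_i\beta_j$ simultaneously cause superpolynomial error growth (Corollary 2).
- These systems have polynomially bounded condition numbers with high probability, so the WRGI algorithm solves them in polynomially many steps (Theorems 1 and 2).

Several ideas in the proof come from earlier work. Excluding compressible null vectors follows Rudelson and Vershynin [12], and bounding the probability of near-singularity through a degree follows Demmel [13]. Lemma 7 uses the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [14]. Lemma 8 is a regularized form of the determinant formula of Mai and Speicher [15], of a type also known from [16], combined with the geodesic convexity used in operator scaling [17]. The instability is analogous to the effect of an imaginary magnetic field in the Hatano–Nelson model [18].

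Section 2 collects notation and auxiliary results. Section 3 states the algorithm and proves the main theorems. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We use the following notation.

- $\|A\|$ and $\|A\|_2$ are the Frobenius and spectral norms, and $\sigma_1(A)\ge\sigma_2(A)\ge\dots\ge\sigma_{\min}(A)$ are the singular values.
- $\operatorname{Tr}$ is the trace, and $\operatorname{tr}$ is the trace divided by the dimension.
- For Hermitian $Y$, $\mathcal N_Y(x)$ is the fraction of its eigenvalues that are at least $x$.
- $\Gamma$ is the commutative group of the four maps $X\mapsto X,\overline X,X^T,X^H$.
- $\mathcal E=\{1,\dots,s\}^2\times\Gamma$ indexes the terms, written $e=(i,j,f)$.
- $\mathcal H=(\mathbb C^{n\times n})^s$ is a real space of dimension $N=2sn^2$, with $\langle X,Y\rangle=\operatorname{Re}\sum_j\operatorname{Tr}X_j^HY_j$. Operators on $\mathcal H$ are real $N\times N$ matrices, and $*$ denotes the adjoint.

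**Definition 1.** A *weight vector* is an element $w\in(0,\infty)^{\mathcal E}$. Products and square roots of weight vectors are entrywise. We say that $w$ has *product form* if $w_{(i,j,f)}=\alpha_i\beta_j$ for some positive numbers $\alpha_i,\beta_j$.

**Definition 2.** A *Ginibre matrix* is an $n\times n$ matrix of independent, centered, circularly symmetric complex Gaussian entries of variance $1/n$.

Throughout, $s\ge1$ is fixed and $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They do not depend on $n$, and they are uniform when the weight vectors range over a compact set.

**Lemma 1** (standard; see [19]). *(i) A Ginibre matrix $G$ satisfies $\mathbb P(\|G\|_2>y)\le Ce^{-cny^2}$ for $y\ge3$. Moreover, $\mathbb P(\sigma_{\lceil n/2\rceil}(G)<1/2)\le e^{-cn}$ and $\mathbb P(|\det G|\ge e^{-n})\to1$.*

*(ii) If $\psi$ is a real function of independent Ginibre matrices that is $\ell$-Lipschitz in the Frobenius norm, then $\mathbb P(|\psi-\mathbb E\psi|>\delta)\le2e^{-n\delta^2/\ell^2}$.*

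Some functions below are bounded and Lipschitz only where all spectral norms are at most 3. We then apply (ii) to an extension with the same bounds. By (i), the two functions agree outside an event of probability $e^{-cn}$.

**Lemma 2** ([20,21]). *(i) Finitely many independent Ginibre matrices, together with their entrywise conjugates, converge in probability in $*$-distribution to a $*$-free family of circular elements of variance one. The trace $\tau$ of a word in such a family vanishes unless each letter occurs as often as its adjoint.*

*(ii) Let $\mathbf l=\sum_k\mathbf a_k\otimes Y_k$, where the $\mathbf a_k$ form such a family and the $Y_k$ are square matrices. For $t>0$, the matrices $W=(\tau\otimes\mathrm{id})(\mathbf l^*\mathbf l+t)^{-1}$ and $Z=t(\tau\otimes\mathrm{id})(\mathbf l\mathbf l^*+t)^{-1}$ satisfy*
$$W^{-1}=t+\sum_kY_k^HZY_k,\qquad Z^{-1}=I+\sum_kY_kWY_k^H.$$

Part (ii) is the equation for the matrix-valued Cauchy transform of the semicircular element $\left[\begin{smallmatrix}0&\mathbf l\\ \mathbf l^*&0\end{smallmatrix}\right]$ at the point $\mathrm i\sqrt t$.

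**Lemma 3.** *(i)* ([22]) *For $0<\varepsilon<1$, the orthogonal projections of rank $r$ on $\mathbb C^n$ have an $\varepsilon$-net in the spectral norm with at most $(C/\varepsilon)^{2r(n-r)}$ elements.*

*(ii) The $n\times n$ matrices of rank at most $r$ in a Frobenius ball of radius $\kappa\rho$ can be covered by $(2+4\kappa)^{2r(2n-r)}$ balls of radius $\rho$.*

**Proof of (ii).** These matrices form a complex variety of dimension $d=r(2n-r)$. It is the image of a quadratic map, so its degree is at most $2^d$ by Bézout's theorem. Its volume in any ball of radius $y$ is therefore at most $2^d\pi^dy^{2d}/d!$. By Lelong's inequality, this volume is at least $\pi^dy^{2d}/d!$ when the center lies on the variety. Both bounds are in [23]. Comparing volumes, a maximal $\rho$-separated subset of the given set has at most $2^d(1+2\kappa)^{2d}$ points. □

**Lemma 4.** *Let $Y=\sum_{q=1}^{q_0}\lambda_qa_qb_q^T$, where $\lambda_q>0$ and the vectors $a_q,b_q$ are independent and distributed as columns of a Ginibre matrix. Then*
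$$\mathbb Ee^{-n\|Y\|^2}\le e^{nq_0}\prod_{q=1}^{q_0}\lambda_q^{-2(n-\lceil q/2\rceil)_+}.$$

**Proof.** Consider such a sum of size $k\times k'$, with $k'\in\{k-1,k\}$ and entries of $a_q,b_q$ still of variance $1/n$. Write it as $\lambda ab^T+Y'$. The law of $Y'$ is unitarily invariant, so after conditioning on $a$ we may assume that $a$ is a multiple of the first coordinate vector.

Then $b$ affects only the first row. Integrating over $b$ bounds the contribution of that row by $(1+\lambda^2\|a\|^2)^{-k'}$. Since $n\|a\|^2$ has the gamma distribution with shape $k$,
$$\mathbb E(1+\lambda^2\|a\|^2)^{-k'}\le\lambda^{-2(k-1)}\frac{n^{k-1}}{(k-1)!}\le e^n\lambda^{-2(k-1)}.$$
Delete the first row of $Y'$, transpose, and repeat. At step $q$ we have $k-1=n-\lceil q/2\rceil$. Stop after $\min(q_0,2n-2)$ steps and bound the remaining expectation by one. □

## 3. The Gradient-Based Iterative Algorithm with Termwise Step Sizes and Its Convergence Analysis

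Fix a weight vector $\omega$, which sets the scales of the terms. Let $A_e,B_e$ $(e\in\mathcal E)$ be independent Ginibre matrices. We study Equation (2) in the form
$$\sum_{j=1}^s\sum_{f\in\Gamma}\omega_eA_ef(X_j)B_e=M_i,\qquad e=(i,j,f),\quad i=1,\dots,s.\tag{3}$$

Let $T_eX\in\mathcal H$ have $A_ef(X_j)B_e$ in position $i$ and zeros elsewhere. Then $T_e^*Y$ has $f(A_e^HY_iB_e^H)$ in position $j$. Put $L_w=\sum_ew_eT_e$, so that Equation (3) reads $L_\omega X=M$. Let $\Omega$ be the event that all $A_e,B_e$ have spectral norm at most 3.

The hierarchical identification principle assigns to the term $e$ the correction $\omega_eT_e^*(M-L_\omega X)$. Giving each correction its own step size yields the following algorithm.

> **Algorithm 1:** The GI algorithm with termwise step sizes
>
> Step 1: Choose a weight vector $\mu$, a common factor $\theta>0$ and $X(0)\in\mathcal H$. Set $k=0$.
>
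> Step 2: Compute $R(k)=M-L_\omega X(k)$.
>
> Step 3: For $j=1,\dots,s$, set
> $$X_j(k+1)=X_j(k)+\theta\sum_{i=1}^s\sum_{f\in\Gamma}\mu_e\omega_e\,f\!\left(A_e^HR_i(k)B_e^H\right).$$
>
> Step 4: Increase $k$ by one and go to Step 2.

**Remark 1.** The WRGI algorithm is the case $\mu_e=\alpha_i$. The version suggested in Remark 1 of [6] is $\mu_e=\alpha_i\gamma_f$, with one factor $\gamma_f$ for each type of term. It has product form exactly when the four $\gamma_f$ are equal.

If $X^\star$ solves Equation (3), then
$$X(k+1)-X^\star=(I-\theta K_\mu)(X(k)-X^\star),\qquad K_\mu=L_{\mu\omega}^*L_\omega.\tag{4}$$

We begin with unique solvability in quantitative form. The first step is to show that an approximate null vector has a component of high numerical rank.

**Lemma 5.** *There is a constant $b$ such that the following holds with probability at least $1-e^{-cn}$. Every unit vector $V\in\mathcal H$ with $\|L_wV\|\le n^{-b}$ has a component with more than $3n/4$ singular values exceeding $n^{-b}$. The same holds for $L_w^*$.*

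**Proof.** The adjoint is an operator of the same form with independent Ginibre coefficients, so it suffices to treat $L_w$.

Put $R=9^{40}$. For $V\in\mathcal H$ and $k\ge0$, let $r_{jk}$ be the number of singular values of $V_j$ exceeding $R^k$, and let $V^{(k)}$ retain only those singular values. Call $(r_{jk})$ the *profile* of $V$, and call it *admissible* if $r_{j0}\le3n/4$ for every $j$. Set
$$r_k=\sum_jr_{jk},\qquad d_k=\sum_jr_{jk}(2n-r_{jk}),\qquad S_k=\sum_{k'\ge k}r_{k'}.$$
For an admissible profile,
$$nr_k\le d_k\le s\min\{2nr_k,\tfrac{15}{16}n^2\}.\tag{5}$$

Fix an admissible profile with $r_0\ge1$. If $V_j^{(k+1)}$ lies in a ball of radius $R^{k+1}\sqrt{r_{j,k+1}}$, then $V_j^{(k)}$ lies in the concentric ball of radius $2R^{k+1}\sqrt{r_{jk}}$. By Lemma 3(ii), it lies in one of $(9R)^{2r_{jk}(2n-r_{jk})}$ balls of radius $R^k\sqrt{r_{jk}}$. Descending in $k$, we find that the possible tuples $V^{(0)}$ have a $2\sqrt{r_0}$-net, consisting of such tuples, of size at most
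$$9^{82\sum_{k\ge0}d_k}.\tag{6}$$

Suppose that $\Omega$ holds and that $V$ has this profile and satisfies $\|L_wV\|\le1$. The components of $V-V^{(0)}$ have spectral norm at most one. Hence each component of $L_wV^{(0)}$ has spectral norm at most $C$, and its rank is at most $4r_0$. It follows that some net point $W$ satisfies $\|L_wW\|^2\le Cr_0$.

For fixed $W$, the $s$ components of $L_wW$ are independent. The singular value decompositions of the $f(W_j)$ express each component as a sum of the kind in Lemma 4, with $4r_0$ terms. At least $4r_k$ of its coefficients exceed $R^k\min_ew_e$. Order the coefficients decreasingly, and define
$$p(r)=\sum_{q\le4r}(n-\lceil q/2\rceil)_+.$$
Markov's inequality gives
$$\mathbb P(\|L_wW\|^2\le Cr_0)\le e^{Cnr_0}R^{-2s\sum_{k\ge1}p(r_k)}.\tag{7}$$

The function $p$ is nondecreasing. For $r\le15n/32$, it satisfies
$$p(r)=2r(2n-2r-1)\ge\left(\tfrac{17}{16}-\tfrac1n\right)2nr.$$
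Thus (5) gives $s\,p(r_k)\ge\frac{21}{20}d_k$. Multiplying (6) and (7), the probability that $\Omega$ holds and such a $V$ exists is at most
$$e^{C_1nr_0}\,9^{-2\sum_{k\ge1}d_k}\le e^{C_1nr_0-4nS_1},$$
for a constant $C_1\ge1$.

For each value of $S_1$, there are at most $4^{sS_1}$ profiles with $S_1\ge C_1r_0$, because each consists of $s$ partitions of integers not exceeding $2S_1$. Take a union bound over these profiles. With probability at least $1-e^{-cn}$, every $V$ with an admissible profile and $\|L_wV\|\le1$ then satisfies $S_1\le C_1r_0$.

Apply this inequality to $R^{-k}V$. It gives $S_{k+1}\le C_1(S_k-S_{k+1})$ for all $k\ge0$, and also $S_0\le(1+C_1)sn$. The integers $S_k$ therefore decrease geometrically and vanish for $k\ge C\log n$. Hence $\|V\|<n^b$ for a constant $b$. Rescaling by $n^b$ proves the lemma. □

**Theorem 1.** *For every weight vector $w$, the operator $L_w$ is almost surely invertible, and*
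$$\mathbb P(\sigma_{\min}(L_w)\le\varepsilon)\le n^C\varepsilon+e^{-cn}\qquad\text{for all }\varepsilon>0.$$
*In particular, Equation (3) almost surely has a unique solution.*

**Proof.** The polynomial $\det L_w$ is nonzero, as is seen by taking $A_e=B_e=I$ for $e=(i,i,\mathrm{id})$ and all other coefficients zero. The function $\sigma=\sigma_{\min}(L_w)$ is locally Lipschitz in the coefficients. Hence it is almost surely positive and differentiable.

At such a point, choose unit vectors $U,V$ with $L_wV=\sigma U$ and $L_w^*U=\sigma V$. With $V$ held fixed, $\|L_wV\|$ is an upper bound for $\sigma$ that is attained at this point. The two gradients therefore agree. For $e=(i,j,\mathrm{id})$, this gives
$$\nabla_{A_e}\sigma=w_eU_iB_e^HV_j^H.$$

We may assume $\varepsilon\le n^{-b}$. Suppose that $\sigma\le\varepsilon$, that the conclusions of Lemma 5 hold, and that $\sigma_{\lceil n/2\rceil}(B_e)\ge1/2$ for all $e$. Choose $U_i$ and $V_j$ as in Lemma 5. Let $P$ and $Q$ project onto their right singular subspaces for singular values exceeding $n^{-b}$. Then $B_e^H-PB_e^HQ$ has rank less than $n/2$, so
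$$\|U_iB_e^HV_j^H\|_2\ge n^{-2b}\|PB_e^HQ\|_2\ge\tfrac12n^{-2b}.$$
Thus $|\partial_x\sigma|\ge\delta:=cn^{-2b-1}$ for one of the $8s^2n^2$ real coordinates $x$ of the matrices $A_e$.

Fix such a coordinate and freeze all the others. For all but finitely many $y$, the expression $\det(L_w^*L_w-y^2)$ is a nonzero polynomial in $x$ of degree at most $2N$. Hence $\sigma$ takes almost every value at most $2N$ times, and the area formula yields
$$\int_{\{\sigma\le\varepsilon\}}|\partial_x\sigma|\,dx\le2N\varepsilon.$$
The density of $x$ is at most $\sqrt n$. Therefore
$$\mathbb P(\sigma\le\varepsilon,\ |\partial_x\sigma|\ge\delta)\le2N\sqrt n\,\varepsilon/\delta.$$
Summing over the coordinates completes the proof. □

This gives the sufficient condition for convergence.

**Theorem 2.** *Let $\mu$ have product form, and put $\theta_0=(9\sum_e\sqrt{\mu_e}\,\omega_e)^{-2}$. With probability at least $1-1/n$, Algorithm 1 satisfies*
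$$\|X(k)-X^\star\|\le C(1-\theta n^{-C})^k\|X(0)-X^\star\|$$
*for all $0<\theta\le\theta_0$, all $M$ and all $X(0)$.*

**Proof.** Write $\mu_e=\alpha_i\beta_j$, and let $D_\beta$ multiply the $j$th component by $\beta_j$. With $w=\sqrt\mu\,\omega$, we have
$$K_\mu=D_\beta^{1/2}L_w^*L_wD_\beta^{-1/2}.$$
By Theorem 1 and Lemma 1, the spectrum of $L_w^*L_w$ lies in $[n^{-C},1/\theta_0]$ with the stated probability. The result follows from (4). □

We now turn to necessity. For general $\mu$, the operator $K_\mu$ still has the same limiting moments as $L_w^*L_w$ with $w=\sqrt\mu\,\omega$. We will show that its determinant is exponentially larger in modulus unless $\mu$ has product form. These two facts are incompatible with a spectrum in the right half-plane.

To describe the limit, put $\mathcal U=\{1,\dots,s\}\times\Gamma$ and $m=|\mathcal U|=4s$. For $u=(i,g)$ and $v=(j,g')$ in $\mathcal U$, write
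$$e(u,v)=(i,j,gg'),\qquad w_{uv}=w_{e(u,v)}.$$
Let $(\mathbf a_{uv})$ and $(\mathbf b_{uv})$ be $*$-free circular families, and let $E_{uv}$ be the matrix units. Define
$$\mathbf t_e=\sum_{e(u,v)=e}E_{uv}\otimes\mathbf a_{uv}\otimes\mathbf b_{uv},\qquad\mathbf l_w=\sum_ew_e\mathbf t_e,\qquad\varphi=\operatorname{tr}\otimes\tau\otimes\tau.$$
Let $\nu_w$ be the spectral distribution of $\mathbf l_w^*\mathbf l_w$, and set
$$F_t(w)=\int\log(x+t)\,d\nu_w(x),\qquad t\ge0.$$

**Lemma 6.** *For every word $W$, the expectation of $\operatorname{tr}W(T,T^*)$ tends to $\varphi(W(\mathbf t,\mathbf t^*))$. A deviation of fixed size from this limit has exponentially small probability. In particular, the limit of $\operatorname{tr}K_\mu^k$ is $\int x^k\,d\nu_{\sqrt\mu\,\omega}$.*

**Proof.** For $g\in\Gamma$ we have $g(AYB)=A^gg(Y)B^g$, where $(A^g,B^g)$ is respectively
$$(A,B),\qquad(\overline A,\overline B),\qquad(B^T,A^T),\qquad(B^H,A^H).$$
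Let $\Pi_e^g(Y)=A_e^gYB_e^g$. Omitting block positions, we have
$$gT_e=\Pi_e^g\,(gf),\qquad(gf)\,T_e^*=(\Pi_e^g)^*g.$$

Both traces vanish unless the block indices of the word match cyclically, so assume that they do. The identities above turn $gWg$ into a map $Y\mapsto Pf_W(Y)Q$, where $f_W$ is the product of the types of the letters. Its real trace equals
$$2\operatorname{Re}(\operatorname{Tr}P\operatorname{Tr}Q),\qquad2\operatorname{Re}\operatorname{Tr}(PQ^T),\qquad\text{or}\qquad0,\tag{8}$$
according as $f_W$ is the identity, the transposition, or an antilinear map. Only the first case survives division by $N$ in the limit.

Identify $(e,g)$ with the pair $u=(i,g)$, $v=(j,gf)$. When $f_W=\mathrm{id}$, the matrix $P$ is the word in the $A_e^g$ along a closed path in $\mathcal U$, and $Q^T$ is the same word in the $(B_e^g)^T$. Each of these two families consists of the matrices $A_e,B_e^T$ and their conjugates. Lemma 2(i) applies to both. Averaging over the initial $g$ gives exactly $\varphi(W(\mathbf t,\mathbf t^*))$. Lemma 1 gives the convergence of expectations and the deviation bound.

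Finally, a word has nonzero limit only if each $\mathbf t_e$ occurs as often as $\mathbf t_e^*$, say $k_e$ times. Such a word has the same coefficient $\prod_e(\mu_e\omega_e^2)^{k_e}$ in $(\mathbf l_{\mu\omega}^*\mathbf l_\omega)^k$ and in $(\mathbf l_{\sqrt\mu\omega}^*\mathbf l_{\sqrt\mu\omega})^k$. □

**Lemma 7.** *If $\psi$ is 1-Lipschitz on $[0,\infty)$, then with probability at least $1-e^{-\sqrt n}$,*
$$\left|\operatorname{tr}\psi(L_w^*L_w)-\int\psi\,d\nu_w\right|\le Cn^{-1/5}.$$

**Proof.** Assume $\psi(0)=0$. Let $[0,C_0]$ contain the support of $\nu_w$ and, on $\Omega$, the spectrum of $L_w^*L_w$. Put $q=\lceil n^{1/5}\rceil$. Jackson's theorem gives a polynomial $p$ of degree at most $q$ with $|p-\psi|\le C/q$ on $[0,C_0]$. Chebyshev's growth bound gives $|p(x)|\le C(4x/C_0)^q$ for $x\ge C_0$.

Keep $p$ fixed and let the matrix size $n'$ vary. By Lemma 1(i), the complement of $\Omega$ contributes at most $Ce^{-cn'}$ to $\mathbb E\operatorname{tr}p(L_w^*L_w)$ when $n'\ge Cq$. In particular, this expectation is bounded by $C$ for such $n'$.

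By (8) and Wick's formula, the expectation is a Laurent polynomial in $n'$ with no power below $-(2q+2)$. It converges by Lemma 6. It therefore equals $\Phi(1/n')$, where $\Phi$ is a polynomial of degree at most $d=2q+2$ and $\Phi(0)=\int p\,d\nu_w$.

Take $n_1=\lceil Cd^2\rceil$ with $C\ge4$ large, and let $M_0$ be the maximum of $|\Phi|$ on $[0,1/n_1]$. Markov's polynomial inequality gives $|\Phi'|\le2d^2n_1M_0$ there. The points $1/n'$ with $n'\ge n_1$ are $n_1^{-2}$-dense in this interval, so $M_0\le C+M_0/2$. Consequently,
$$|\Phi(1/n)-\Phi(0)|\le Cq^4/n\le Cn^{-1/5}.$$
This proves the estimate in expectation. On $\Omega$, the function $\operatorname{tr}\psi(L_w^*L_w)$ is $C$-Lipschitz in the coefficients, so Lemma 1(ii) finishes the proof. □

To study $F_t$, replace the $\mathbf b_{uv}$ in $\mathbf l_w$ by new independent Ginibre matrices $G_{uv}$, and keep the $\mathbf a_{uv}$. Denote the resulting function by $F_t^{(n)}(w)$. Let $\Omega'$ be the event that
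$$\|G_{uv}\|_2\le3\quad\text{and}\quad|\det G_{uv}|\ge e^{-n}\qquad\text{for all }u,v.$$
By Lemmas 1 and 2, $\mathbb P(\Omega')\to1$, and $F_t^{(n)}(w)\to F_t(w)$ in probability for each $t>0$.

For a block diagonal matrix $Z=\operatorname{diag}(Z_u)$ with $m$ blocks of order $n$, define the block diagonal matrix $\mathcal S_w(Z)$ by
$$\mathcal S_w(Z)_v=\sum_uw_{uv}^2G_{uv}^HZ_uG_{uv}.$$
For $Z\succ0$, put
$$\Psi_t(w,Z)=\operatorname{tr}\log(t+\mathcal S_w(Z))-\operatorname{tr}\log Z+\operatorname{tr}Z-1.$$
We join two pairs $(w^0,Z^0)$ and $(w^1,Z^1)$ by the path
$$w_{uv}(\xi)=w^0_{uv}e^{\xi h_{uv}/2},\qquad Z_u(\xi)=Y_ue^{\xi\Lambda_u}Y_u,\qquad0\le\xi\le1,\tag{9}$$
where $h_{uv}=2\log(w_{uv}^1/w_{uv}^0)$, $Y_u=(Z_u^0)^{1/2}$ and $\Lambda_u=\log(Y_u^{-1}Z_u^1Y_u^{-1})$. Along this path, set
$$J_{uv}=w_{uv}(\xi)\,e^{\xi\Lambda_u/2}Y_uG_{uv}\bigl(t+\mathcal S_{w(\xi)}(Z(\xi))_v\bigr)^{-1/2}.$$

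**Lemma 8.** *Let $t>0$. At each point of the path (9), we have $\|J_{uv}\|_2\le1$, and there are Hermitian matrices $\Lambda'_v$ such that*
$$\frac{d^2\Psi_t}{d\xi^2}\ge\frac1{mn}\sum_{u,v}\|(\Lambda_u+h_{uv})J_{uv}-J_{uv}\Lambda'_v\|^2.\tag{10}$$
*Moreover, $F_t^{(n)}(w)=\min_{Z\succ0}\Psi_t(w,Z)$.*

**Proof.** Fix $v$. Stack the blocks $w_{uv}(\xi)e^{\xi\Lambda_u/2}Y_uG_{uv}$ and one further block $\sqrt tI$ into a tall matrix $\mathbf G(\xi)$. Then
$$\mathbf G^H\mathbf G=t+\mathcal S_w(Z)_v,\qquad\mathbf G(\xi)=e^{\xi\boldsymbol\Lambda/2}\mathbf G(0),\qquad\boldsymbol\Lambda=\operatorname{diag}((\Lambda_u+h_{uv})_u,0).$$
The isometry $J=\mathbf G(\mathbf G^H\mathbf G)^{-1/2}$ contains the $J_{uv}$ as blocks. With $\Lambda_v'=J^H\boldsymbol\Lambda J$, differentiation gives
$$(\log\det\mathbf G^H\mathbf G)''=\operatorname{Tr}(J^H\boldsymbol\Lambda^2J)-\operatorname{Tr}\bigl((\Lambda_v')^2\bigr)=\|\boldsymbol\Lambda J-J\Lambda_v'\|^2.$$
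Along the path, $\operatorname{tr}\log Z$ is affine and $\operatorname{tr}Z$ is convex. This proves (10).

The matrix $Z=Z(t)$ of Lemma 2(ii) is block diagonal, and the equations in that lemma say that it is a critical point of $\Psi_t(w,\cdot)$. By (10) with $h=0$, it is a minimizer. Criticality also gives
$$\frac d{dt}\Psi_t(w,Z(t))=\operatorname{tr}W=\frac d{dt}F_t^{(n)}(w).$$
As $t\to\infty$, we have $Z(t)\to I$, so both functions are $\log t+o(1)$. They therefore coincide. □

The next lemma prevents the spectrum of a minimizer from spreading out as $t\to0$.

**Lemma 9.** *Let $C_0>0$. There is a constant $C$ such that the following holds with probability tending to one. Whenever $t>0$ and $\Psi_t(w,Z)\le C_0$, there are numbers $0<z_-\le z_+\le Cz_-$ such that $Z$ has at most $n/8$ eigenvalues below $z_-$ and at most $n/8$ above $z_+$.*

**Proof.** Put $\delta=1/(8m)$ and work on $\Omega'$. We first find constants $\gamma,\varepsilon\in(0,1)$ such that, with probability tending to one,
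$$\mathcal N_{\mathcal S_{\mathbf 1}(P)}(\varepsilon^2)\ge x+\gamma\tag{11}$$
for every block diagonal orthogonal projection $P$ with $x=\operatorname{tr}P\in[\delta,1-\delta]$. Here $\mathbf 1$ is the weight vector of ones.

If (11) fails, there is a block diagonal projection $Q$ with $y=\operatorname{tr}Q\in[1-x-\gamma,1-x]$ and $\|P_uG_{uv}Q_v\|_2\le\varepsilon$ for all $u,v$. Fix the ranks of the blocks, for which there are at most $(n+1)^{2m}$ choices. Replace the blocks by points of the nets in Lemma 3(i). The norm bound becomes $7\varepsilon$. By concavity, the number of net points is at most
$$(C/\varepsilon)^{2mn^2[x(1-x)+y(1-y)]}.$$

For fixed projections of ranks $r$ and $r'$,
$$\mathbb P(\|P_uG_{uv}Q_v\|_2\le7\varepsilon)\le e^{49n^2}\,\mathbb Ee^{-n\|P_uG_{uv}Q_v\|^2/\varepsilon^2}\le e^{49n^2}\varepsilon^{2rr'}.$$
By independence, the probability of failure for the given ranks is at most
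$$e^{Cn^2}\varepsilon^{2mn^2[mxy-x(1-x)-y(1-y)]}.$$
At $y=1-x$, the bracket equals $(m-2)x(1-x)\ge\delta$, since $m\ge4$. It stays at least $\delta/2$ if $\gamma$ is small. Choosing $\varepsilon$ small now proves (11).

Let $S=\mathcal S_w(Z)$ and $Z'=\operatorname{diag}(w_{vv}^2G_{vv}^HZ_vG_{vv})$. Then
$$Z'\preceq S,\qquad\operatorname{tr}\log Z'\ge\operatorname{tr}\log Z-C\ge\operatorname{tr}\log S-C,$$
where the last step uses $\Psi_t(w,Z)\le C_0$. Put $c_2=\varepsilon^2\min_ew_e^2$ and $C_2=9\max_ew_e^2$, and consider
$$\chi(z)=\mathcal N_S(c_2z)-\mathcal N_{Z'}(C_2z).$$
This function is nonnegative, and
$$\int_0^\infty\chi(z)\frac{dz}z=\operatorname{tr}\log S-\operatorname{tr}\log Z'+\log(C_2/c_2)\le C.$$

Suppose that $\mathcal N_Z(z)\in[\delta,1-\delta]$. Applying (11) to the spectral projection of $Z$ for $[z,\infty)$ gives $\mathcal N_S(c_2z)\ge\mathcal N_Z(z)+\gamma$. Also, $\mathcal N_{Z'}(C_2z)\le\mathcal N_Z(z)$. Hence $\chi(z)\ge\gamma$.

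Take $z_-=\sup\{z:\mathcal N_Z(z)>1-\delta\}$ and $z_+=\sup\{z:\mathcal N_Z(z)\ge\delta\}$. Then $\log(z_+/z_-)\le C/\gamma$, and at most $\delta mn=n/8$ eigenvalues lie on each side of $[z_-,z_+]$. □

**Theorem 3.** *The function $F_0$ is finite and continuous, and $F_t\to F_0$ uniformly on compact sets as $t\downarrow0$. If $\mu$ does not have product form, then*
$$F_0(\omega)+F_0(\mu\omega)>2F_0(\sqrt\mu\,\omega).\tag{12}$$

**Proof.** Let $0<t\le1$ and work on $\Omega'$. No constant below depends on $t$. For every permutation $\pi$ of $\mathcal U$, the definition of $J_{uv}$ gives
$$0\ge\frac1{mn}\sum_u\log|\det J_{u,\pi(u)}|^2\ge-\Psi_t-C.\tag{13}$$
Thus $\Psi_t\ge-C$. Taking $Z=I$ shows that its minimum is at most $C$. Furthermore,
$$|\Psi_t(w,Z)-\Psi_t(w',Z)|\le2\max_e|\log(w_e/w_e')|.$$
By Lemma 8, these bounds pass to $F_t$. Monotone convergence and equicontinuity prove the first assertion.

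For (12), put $w^0=\omega$ and $w^1=\mu\omega$. Let $Z^0,Z^1$ be the corresponding minimizers, and follow the path (9). By convexity, $\Psi_t\le C$ along the path. Every summand in (13) is nonpositive, so there is a constant $C_3$ with
$$|\det J_{uv}|\ge e^{-C_3n}\qquad\text{for all }u,v,\xi.\tag{14}$$

Apply Lemma 9 to $Z^0$ and $Z^1$, obtaining $z_\pm^0$ and $z_\pm^1$. The eigenvalues of $e^{\Lambda_u}$ are the generalized eigenvalues of $(Z_u^1,Z_u^0)$. By the min-max principle, at most $n/4$ of them exceed $z_+^1/z_-^0$, and at most $n/4$ lie below $z_-^1/z_+^0$. Hence there is a constant $\ell$ such that
$$\text{at least }n/2\text{ eigenvalues of each }\Lambda_u\text{ lie in an interval of length }\ell.\tag{15}$$

Since $\mu$ does not have product form, there are $u,u',v,v'$ with
$$\phi:=h_{uv}-h_{u'v}+h_{u'v'}-h_{uv'}>0.\tag{16}$$
Indeed, otherwise all these sums vanish, and so
$$2\log\mu_{(i,j,gg')}=x_{(i,g)}+y_{(j,g')}$$
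for some numbers $x_u,y_v$. Averaging over $g'$ shows that $x_{(i,g)}$ does not depend on $g$. Likewise, $y_{(j,g')}$ does not depend on $g'$. This is product form.

Choose $0<\rho\le\phi/8$ with $4\rho(2\ell/\phi+1)<1/2$, and put $\varepsilon_0=\rho^3e^{-2C_3/\rho}/m$. We claim that $\Psi_t''\ge\varepsilon_0$ on the whole path.

Suppose that this fails at some $\xi$. For any pair of indices, write $A=\Lambda_u+h_{uv}$, $B=\Lambda_v'$ and $J=J_{uv}$. Let $P$ be the spectral projection of $A$ for $[x+\rho,\infty)$, and let $Q$ be that of $B$ for $(-\infty,x)$. Writing (10) in eigenbases of $A$ and $B$ gives
$$\|PJQ\|^2<mn\varepsilon_0/\rho^2=\rho ne^{-2C_3/\rho}.$$

If $\mathcal N_A(x+\rho)>\mathcal N_B(x)+\rho$, then $J-PJQ$ has rank less than $(1-\rho)n$. In that case, $\|PJQ\|^2$ is at least the sum of the squares of the $k=\lceil\rho n\rceil$ smallest singular values of $J$. Since $\|J\|_2\le1$, the arithmetic-geometric mean inequality and (14) bound this sum below by
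$$k|\det J|^{2/k}\ge\rho ne^{-2C_3/\rho},$$
which is impossible. The same argument applies with $A$ and $B$ exchanged. Therefore, for all $x$,
$$\mathcal N_A(x+\rho)\le\mathcal N_B(x)+\rho,\qquad\mathcal N_B(x+\rho)\le\mathcal N_A(x)+\rho.$$

Chaining these inequalities around the cycle $u,v,u',v',u$ of (16) yields
$$\mathcal N_{\Lambda_u}(x)\le\mathcal N_{\Lambda_u}(x+\phi-4\rho)+4\rho.$$
Thus every interval $[x,x+\phi/2)$ contains at most $4\rho n$ eigenvalues of $\Lambda_u$. This contradicts (15) and the choice of $\rho$, and the claim follows.

Evaluating at $\xi=1/2$, we obtain, with probability tending to one,
$$2F_t^{(n)}(\sqrt\mu\,\omega)\le F_t^{(n)}(\omega)+F_t^{(n)}(\mu\omega)-\varepsilon_0/4.$$
Let $n\to\infty$ and then $t\downarrow0$. □

Theorem 1 allows us to transfer this inequality to the actual determinants.

**Lemma 10.** *Fix $\delta,D>0$. For large $n$, uniformly for $w$ in a compact set,*
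$$\mathbb P\left(|\operatorname{tr}\log(L_w^*L_w)-F_0(w)|>\delta\right)\le n^{-D}.$$

**Proof.** Put $\eta=n^{-1/10}$ and write
$$\log x=\log\max(x,\eta)-\log_+(\eta/x).$$
The first function on the right is $\eta^{-1}$-Lipschitz. By Lemma 7, its empirical average is within $C\eta$ of its $\nu_w$-integral. That integral lies between $F_0(w)$ and $F_\eta(w)$.

Applying Lemma 7 to a linear cutoff shows that the fraction of eigenvalues in $[0,\eta]$ is at most $\nu_w([0,2\eta])+C\eta$. This is $o(1/\log n)$ uniformly, because Theorem 3 gives
$$\nu_w([0,2\eta])\log\left(1+\frac1{2\sqrt\eta}\right)\le F_{\sqrt\eta}(w)-F_0(w)\longrightarrow0.$$
By Theorem 1, there is a constant $C_D$ such that all eigenvalues exceed $n^{-C_D}$ with probability at least $1-n^{-D-1}$. The empirical average of $\log_+(\eta/x)$ is then $o(1)$. □

We can now prove the main result.

**Theorem 4.** *Let $\mathcal K$ be a compact set of weight vectors, none of which has product form. There is a constant $c_0>0$, depending only on $s$, $\omega$ and $\mathcal K$, with the following property. For every $D>0$, all sufficiently large $n$ and each $\mu\in\mathcal K$,*
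$$\mathbb P\left(K_\mu\text{ has at least }c_0N\text{ eigenvalues with real part at most }-c_0\right)\ge1-n^{-D}.$$

**Proof.** Let $\mathbb D$ be a closed disk that contains the spectrum of $K_\mu$ on $\Omega$ for all $\mu\in\mathcal K$. For an integer $q\ge1$, consider pairs consisting of a vector $\mu\in\mathcal K$ and a probability measure $\varrho$ on $\mathbb D$ such that
$$\left|\int z^k\,d\varrho-\int x^k\,d\nu_{\sqrt\mu\omega}\right|\le\frac1q\quad(1\le k\le q),\qquad\int\log|z|\,d\varrho\ge\frac{F_0(\omega)+F_0(\mu\omega)}2-\frac1q.\tag{17}$$
We claim that, for some $q$, every such pair satisfies $\varrho\{\operatorname{Re}z\le-1/q\}\ge1/q$.

If not, choose a counterexample for each $q$ and pass to a convergent subsequence, with limit $(\mu,\varrho)$. Then $\mu\in\mathcal K$, and $\varrho$ is supported in $\operatorname{Re}z\ge0$. Its moments $\int z^k\,d\varrho$ are those of $\nu_{\sqrt\mu\omega}$. Upper semicontinuity of $\log|z|$ and Theorem 3 give
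$$\int\log|z|\,d\varrho\ge\tfrac12\bigl(F_0(\omega)+F_0(\mu\omega)\bigr)>F_0(\sqrt\mu\,\omega).\tag{18}$$

The functions $\int\log(z+t)\,d\varrho(z)$ and $\int\log(x+t)\,d\nu_{\sqrt\mu\omega}(x)$ are holomorphic for $\operatorname{Re}t>0$. They agree for large $t$ because the moments agree, so they agree throughout this half-plane. For $t>0$ and $\operatorname{Re}z\ge0$, we have $|z|\le|z+t|$. Hence
$$\int\log|z|\,d\varrho\le F_t(\sqrt\mu\,\omega).$$
Letting $t\downarrow0$ contradicts (18). This proves the claim.

Fix such a $q$, and let $\varrho$ be the empirical eigenvalue distribution of $K_\mu$. Then
$$\int z^k\,d\varrho=\operatorname{tr}K_\mu^k,\qquad\int\log|z|\,d\varrho=\tfrac12\operatorname{tr}\log(L_\omega^*L_\omega)+\tfrac12\operatorname{tr}\log(L_{\mu\omega}^*L_{\mu\omega}).$$
By Lemmas 1, 6 and 10, both $\Omega$ and (17) hold with probability at least $1-n^{-D}$. Take $c_0=1/q$. □

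**Corollary 1.** *Fix a weight vector $\mu$. Let $p_n$ be the probability that, for some $\theta>0$, Algorithm 1 converges to the solution of Equation (3) from every initial value. Then*
$$\lim_{n\to\infty}p_n=\begin{cases}1,&\text{if }\mu_{(i,j,f)}=\alpha_i\beta_j\text{ for some positive }\alpha_i,\beta_j,\\0,&\text{otherwise.}\end{cases}$$
*In the second case, with probability tending to one, the error tends to infinity for almost every $X(0)$. This remains true if $\theta$ is replaced by any sequence $\theta_k\ge0$ with $\sum_k\theta_k=\infty$.*

**Proof.** The first case is Theorem 2. In the second case, Theorem 4 gives an eigenvalue $z$ with $\operatorname{Re}z\le-c_0$. Pair (4) with a left eigenvector for $z$. The resulting component of the error is nonzero for almost every $X(0)$. At step $k$, its modulus is multiplied by $|1-\theta_kz|\ge1+c_0\theta_k$. □

In practice, step sizes are tuned after the coefficients are known. The next result covers every such choice within $\mathcal K$.

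**Corollary 2.** *Let $\mathcal K$ be as in Theorem 4, and let $D>0$. For large $n$, with probability at least $1-n^{-D}$,*
$$\sup_{k\ge0}\|(I-\theta K_\mu)^k\|_2\ge n^D\qquad\text{simultaneously for all }\mu\in\mathcal K\text{ and }\theta>0.$$

**Proof.** Take an $n^{-D-1}$-net of $\mathcal K$ of polynomial size. Apply Theorem 4 with a larger exponent. With the stated probability, $\Omega$ holds and, for every net point $\mu'$, the operator $K_{\mu'}$ has an eigenvalue $z$ with $\operatorname{Re}z\le-c_0$. Given $\mu$, use the nearest net point. Then
$$\sigma_{\min}(K_\mu-z)\le\|K_\mu-K_{\mu'}\|_2\le Cn^{-D-1}.$$
If the supremum is a finite number $\Theta$, the Neumann series at the point $1-\theta z$ gives
$$\|(K_\mu-z)^{-1}\|_2\le\frac{\theta\,\Theta}{|1-\theta z|-1}\le\frac{\Theta}{c_0}.$$
Hence $\Theta\ge c_0n^{D+1}/C\ge n^D$. □

**Remark 2.** The set $\mathcal K$ must stay away from product form. If $\|L_{\mu\omega}-L_\omega\|_2<\sigma_{\min}(L_\omega)$, then $\langle K_\mu X,X\rangle>0$ for all $X\ne0$, and Algorithm 1 converges for small $\theta$. Thus each nonsingular system tolerates some inequality among its step sizes. For Equation (3), with high probability, this tolerance is at least $n^{-C}$ by Theorem 1, and it tends to zero by Theorem 4.

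## 4. Illustrative Examples

Both examples are analytic and use no numerical computation.

**Example 1.** Consider the scalar equation $2x+\overline x=M$, with step sizes $\mu_1$ and $\mu_2$ for its two terms. The operator $K_\mu$ has the eigenvalue $3(2\mu_1+\mu_2)$ on the real axis and $2\mu_1-\mu_2$ on the imaginary axis. The algorithm therefore converges for small $\theta$ exactly when $\mu_2<2\mu_1$. Small test problems can thus admit a wide range of unequal step sizes and give no sign of the rigidity in Corollary 1.

**Example 2.** The usual step size for the one-term equation $AXB=M$ is $\|A\|_2^{-2}\|B\|_2^{-2}$. Applying this rule to each subproblem of Equation (3) gives
$$\mu_e=(\omega_e\|A_e\|_2\|B_e\|_2)^{-2},$$
which tends in probability to $(4\omega_e)^{-2}$. Take $s=1$ and $\omega=(2,1,1,1)$. The limiting vector does not have product form, so by Corollary 1 it causes divergence for every $\theta>0$, with probability tending to one. Corollary 2, applied to a small closed neighborhood of that vector, shows that the data-dependent rule itself amplifies errors by more than any power of $n$. With equal step sizes, Theorem 2 gives convergence in polynomially many steps for the same equations.

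## 5. Concluding Remarks

For large square systems of the form (2) with complex Gaussian coefficients, we have determined which fixed positive step-size ratios allow the gradient-based algorithm to converge. Of the $4s^2$ available parameters, only the $(2s-1)$-dimensional family $\alpha_i\beta_j$ can be used. Up to weighting the unknowns, the WRGI algorithm is therefore already the most general convergent method of this kind for these systems.

Three questions remain. For real step sizes chosen as arbitrary functions of the coefficients, we proved superpolynomial error growth, but not that the spectral radius exceeds one. The exponent in Theorem 1 has not been optimized. Finally, systems with $s\ne l$ are not covered, and by Remark 2 those that stay well conditioned as $n$ grows will tolerate a fixed amount of inequality among the step sizes.
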